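# The K-location problem: exact guarantees for variable branching and Sherali–Adams relaxations

Claude

*Autonomous unpublished manuscript*

Nemhauser and Wolsey gave a branch-and-bound algorithm for the $K$-location problem that uses $O(n^q)$ nodes to certify the ratio $1-\frac{K-q}{K}\left(\frac{K-q-1}{K-q}\right)^{K-q}$. For fixed $K$ and $1\le q\le K-2$, we show that no tree with $o(n^{q+1})$ nodes that branches on single location variables and uses the strong linear relaxation has a better guarantee. The same number is the exact worst-case ratio of the level-$q$ Sherali–Adams relaxation of the mixed integer formulation, lifted in the location variables. The instances are maximum coverage problems built from random colorings of a tower of graph covers. In contrast, $O(n^q)$ Benders cuts certify a strictly better ratio, and we determine their worst-case relative gap within an absolute constant factor.

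## 1. Introduction

An integer programming algorithm that is stopped early is judged by the ratio of its lower bound to its upper bound. There are three standard ways of spending computation to reduce the upper bound.

(a) *Branching.* The problem is divided into subproblems, each with its own relaxation. What ratio can a tree of given size guarantee, if the branching variables are chosen as well as possible?

(b) *Lifting.* The constraints are multiplied by products of variables and then linearized. What ratio is guaranteed by products of a given degree?

(c) *Constraint generation.* An integer master problem with a limited number of cuts is solved exactly. What ratio is guaranteed by the best choice of cuts?

We answer the first two questions exactly for the $K$-location problem, and show that the third has a different answer.

Let $N=\{1,\dots,n\}$ be a set of facilities and let $c_{ij}\ge0$ be the profit from serving client $i$ at facility $j$. The problem is

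$$
\begin{aligned}
V=\max\ &\sum_{i,j}c_{ij}x_{ij},\\
&\sum_jx_{ij}=1\ \ \text{for all } i,\qquad 0\le x_{ij}\le y_j\ \ \text{for all } i,j,\\
&\sum_jy_j=K,\qquad y_j\in\{0,1\}\ \ \text{for all } j.
\end{aligned}\tag{1.1}
$$

Its *strong relaxation* has $0\le y_j\le1$. Put $v(S)=\sum_i\max_{j\in S}c_{ij}$, $v(\emptyset)=0$, and $\rho_j(S)=v(S\cup\{j\})-v(S)$. The function $v$ is nondecreasing and submodular. If the nonzero profits of each client are all equal, (1.1) is a weighted maximum coverage problem.

Throughout, $K$ and $q$ are fixed, $1\le q\le K-2$, and

$$
d=K-q,\qquad \gamma=\Bigl(1-\frac1d\Bigr)^d,\qquad g=\frac dK\,\gamma. \tag{1.2}
$$

Let $V^{G(q)}$ be the best value obtained by extending every $q$-subset of $N$ greedily to a $K$-subset.

It was shown in [7] that the greedy value is at least $1-(1-1/K)^K$ times the value of the strong relaxation. Nemhauser and Wolsey [15] extended this in two ways. Both a tree with $O(n^q)$ nodes and a master problem with $O(n^q)$ cuts give upper bounds of at most $V^{G(q)}/(1-g)$. For general nondecreasing submodular functions given by an oracle, this guarantee cannot be improved with the same order of function evaluations [14]. As noted in [15, Section 3], that lower bound does not cover location problems, for which the possibility of a better guarantee was left open.

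Later work established the threshold $1-1/e$ for maximum coverage under complexity assumptions, for polynomial time [10] and for time $n^{o(K)}$ [13]. There are lift-and-project lower bounds for set cover [2, 5], and lower bounds on the size of trees that prove exact optimality [1, 8]. Branching and lifting are compared for general polytopes in [6]. These results do not determine the guarantee for given $K$ and $q$, and we know of no earlier result that does.

Our main result is that $1-g$ is the exact answer to (a), to (b), and to every combination of them, when branching and lifting are done on the variables $y_j$. If $q=r+s$, then $r$ levels of lifting in a tree with $O(n^s)$ nodes certify $1-g$. With $o(n^{s+1})$ nodes nothing better can be guaranteed, even if an optimal solution is known. The lower bound is unconditional. Its proof uses compactness, and it does not say how large $n$ must be.

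For (c) the guarantee can be improved for every $q$ in our range. The best worst-case relative gap has order $(d/K)^2$, whereas $g$ has order $d/K$.

In Section 2 we define the relaxations, state the main theorem and prove its easy half. Section 3 constructs a tower of finite graphs, and Section 4 colors them at random. Section 5 turns the colorings into location problems and completes the proof. Section 6 treats Benders cuts.

## 2. Trees, lifted relaxations and their guarantee

A *node* is a pair $(S,M)$ of disjoint subsets of $N$. We substitute $y_j=1$ for $j\in S$ and $y_j=0$ for $j\notin S\cup M$, and call the facilities in $M$ *free*. Write $y_A=\prod_{j\in A}y_j$, and reduce all products by $y_j^2=y_j$.

A *solution of level $r$* at $(S,M)$ is a linear functional $\Lambda$ with $\Lambda(1)=1$. It is defined on the span of the monomials $y_A$ with $|A|\le r+1$ and $x_{ij}y_A$ with $|A|\le r$, where $A\subseteq M$. For every product $\pi$ of at most $r$ factors $y_k$ or $1-y_k$, $k\in M$, it satisfies

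$$\Lambda(x_{ij}\pi)\ge0,\qquad \Lambda((y_j-x_{ij})\pi)\ge0,\qquad \Lambda((1-y_j)\pi)\ge0, \tag{2.1}$$

$$\Lambda\Bigl(\bigl(\textstyle\sum_jx_{ij}-1\bigr)\pi\Bigr)=0, \tag{2.2}$$

$$\Lambda\Bigl(\bigl(\textstyle\sum_ky_k-K\bigr)\pi\Bigr)=0. \tag{2.3}$$

These are the Sherali–Adams constraints for a mixed 0–1 program [17]. We also include the products of the cardinality equation with the continuous variables:

$$\Lambda\Bigl(\bigl(\textstyle\sum_ky_k-K\bigr)x_{ij}y_A\Bigr)=0,\qquad |A|\le r-1. \tag{2.4}$$

Omitting (2.4) weakens the relaxation, so our lower bound holds in that case too.

Let $V^r(S,M)$ be the maximum of $\Lambda(\sum c_{ij}x_{ij})$, or $-\infty$ if there is no solution. Level $0$ is the strong relaxation.

A *tree* $\mathcal T$ has root $(\emptyset,N)$, and each inner node is split into $y_j=1$ and $y_j=0$ for some free $j$. Its bound $U^r(\mathcal T)$ is the largest value of $V^r$ at a leaf. The multiway branching of [15] is a chain of such splits.

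**Theorem 1.** *Let $r,s\ge0$ and $q=r+s$, with $1\le q\le K-2$.*

(a) *Every instance of* (1.1) *has a tree with $O(n^s)$ nodes for which $V^{G(q)}\ge(1-g)\,U^r(\mathcal T)$.*

(b) *For every $\varepsilon>0$ there is a $c>0$ with the following property. For all sufficiently large $n$ there is a weighted maximum coverage instance with $n$ facilities in which every tree with fewer than $cn^{s+1}$ nodes satisfies*

$$V\le(1-g+\varepsilon)\,U^r(\mathcal T).$$

Part (a) combines the argument of [15] with the usual conditioning of lifted solutions.

**Proof of (a).** Split each node with $|S|<s$ and $M\ne\emptyset$ on a free $j$ that maximizes $\rho_j(S)$. The tree has $O(n^s)$ nodes. A feasible leaf has $|S|=s$ and, by submodularity, $s\rho_j(S)\le v(S)$ for all $j\in M$.

Let $\Lambda$ be a solution of value $\eta$ at such a leaf. By (2.3), the numbers

$$\frac{\Lambda(y_{j_1}\cdots y_{j_k})}{(K-s)(K-s-1)\cdots(K-s-k+1)},\qquad k\le r+1,$$

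are the probabilities of the initial segments of an exchangeable sequence $j_1,\dots,j_{r+1}$ of distinct free facilities. Put $Q=S\cup\{j_1,\dots,j_r\}$, $\varphi=\mathbb E\,v(Q)$ and $\rho=\mathbb E\,\rho_{j_{r+1}}(Q)$. Exchangeability and submodularity give $\varphi\ge v(S)+r\rho\ge q\rho$.

For $A=Q-S$ define $x^Q_{ij}=\Lambda(x_{ij}y_A)/\Lambda(y_A)$ and $y^Q_j=\Lambda(y_jy_A)/\Lambda(y_A)$. This point is feasible in the strong relaxation, with $y^Q_j=1$ on $Q$. Let $\eta_Q$ be its value. Note that $\Lambda(x_{ij}y_A)=0$ whenever $\Lambda(y_A)=0$. Repeated use of (2.4) therefore gives $\mathbb E\,\eta_Q=\eta$.

For any real numbers $\lambda_i$, a feasible point of the strong relaxation satisfies

$$\sum_{i,j}c_{ij}x_{ij}\le B_\lambda(y):=\sum_i\lambda_i+\sum_jy_j\sum_i(c_{ij}-\lambda_i)^+ . \tag{2.5}$$

For $\lambda_i=\max_{j\in R}c_{ij}$ the right side is $v(R)+\sum_j\rho_j(R)y_j$. Taking $R=Q$ and averaging, we get $\eta\le\varphi+d\rho\le K\varphi/q$. Hence $\eta-\varphi\le d\eta/K$.

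For $R\supseteq Q$, (2.5) gives $\eta_Q\le v(R)+d\max_j\rho_j(R)$. Each greedy step from $Q$ thus gains at least $(\eta_Q-v(R))/d$, so $\eta_Q-V^{G(q)}\le\gamma(\eta_Q-v(Q))$. Averaging yields $\eta-V^{G(q)}\le g\eta$. ∎

Part (b) is proved in Section 5. The cases $s=0$ and $r=0$ give:

**Corollary 1.** *For $1\le q\le K-2$, the infimum of $V/V^q(\emptyset,N)$ over all instances with $V>0$ is $1-g$.*

**Corollary 2.** *For fixed $K$ and $1\le q\le K-2$, no rule for branching on single variables $y_j$ improves the guarantee of* [15, Theorem 5] *with $o(n^{q+1})$ strong relaxations.*

## 3. A tower of graphs

The proof above suggests what a worst instance should look like. Each facility covers a fraction $1/K$ of the clients. Certain groups of $q$ facilities are disjoint, and each group has many extensions that spread evenly over the remaining clients. Apart from this, the facilities overlap as independent sets would.

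An infinite example is easy to describe. Glue cliques of size $q+1$ along subcliques of size $q$ in the pattern of a tree. Regard a random proper $K$-coloring as a client, covered by the vertices of color 1. The difficulty is to close up this structure into a finite one without creating even one good set of $K$ vertices.

We use iterated mod 2 homology covers, a device employed for another purpose in [4]. Related covers without short chordless cycles are constructed in [16].

**The tower.** Fix $\Delta\ge2$. Let $\Gamma_0$ be the complete bipartite graph with $\Delta$ points called *chambers* and $q+1$ points called *panels*, one of each *type* $0,\dots,q$.

Given $\Gamma_t$, form the graph on the pairs $(z,h)$, where $z$ is a point and $h$ is a set of edges of $\Gamma_t$. For each edge $e=zz'$, join $(z,h)$ to $(z',h\triangle\{e\})$. Let $\Gamma_{t+1}$ be one component of this graph.

The projection $(z,h)\mapsto z$ maps $\Gamma_{t+1}$ onto $\Gamma_t$ and is bijective on the edges at each point. Points inherit their names and types. Thus each chamber is adjacent to one panel of each type, and each panel is adjacent to $\Delta$ chambers.

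For chambers $f,f'$ of $\Gamma_{t+1}$, let $h(f,f')$ be the symmetric difference of their second coordinates. The projection of *any* walk from $f$ to $f'$ uses exactly the edges of $h(f,f')$ an odd number of times. In particular, $h(f,f')$ contains a path between the projections of $f$ and $f'$. Here and below a path may have length zero.

**Sites.** A *site of type $i$* is a component of the graph obtained from $\Gamma_t$ by deleting the panels of type $i$. Write $\sigma(\cdot)$ for the set of sites containing a given point or edge. A chamber lies in $q+1$ sites, one of each type. A panel $p$ lies in $q$ sites, and $\sigma(e)=\sigma(p)\subset\sigma(f)$ for an edge $e=fp$.

Let $G_t$ be the graph on the sites in which two sites are adjacent if they share a point. Adjacent sites have different types. A site of $G_{t+1}$ projects into a unique site of $G_t$ of the same type, and this map preserves adjacency.

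**Lemma 1.** *Let $u,w$ be sites of $G_{t+1}$ containing chambers $f,f'$ respectively, and let $Y$ be a set of sites of $G_t$.*

(a) *If $u$ and $w$ are joined by a path whose sites all project into $Y$, then $Y$ meets $\sigma(e)$ for every $e\in h(f,f')$.*

(b) *If $Y$ contains the projections of $u$ and $w$ and meets $\sigma(e)$ for every $e\in h(f,f')$, then these projections are joined by a path in $Y$.*

**Proof.** (a) The union of the sites of the path contains a walk from $f$ to $f'$. The projection of this walk uses every edge of $h(f,f')$.

(b) Take a path in $h(f,f')$ between the projections of $f$ and $f'$. For each of its edges choose a site of $Y$ containing that edge, and put the projections of $u$ and $w$ at the two ends of the list. Consecutive sites in the list share a point. ∎

**The limit.** A *limit site* is a sequence $u=(u_t)$ of sites, each of which is the projection of the next. Limit chambers and limit edges are defined in the same way. Every site is a term of some limit site. By König's lemma, every limit site contains a limit chamber. A limit edge $e$ lies in a set $\sigma(e)$ of $q$ limit sites.

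Let $G_\infty$ be the graph on the limit sites in which $u$ and $w$ are adjacent if $u_t$ and $w_t$ are adjacent for all $t$. Distinct nonadjacent limit sites have disjoint terms for all large $t$. Hence each finite induced subgraph of $G_\infty$ projects isomorphically onto an induced subgraph of $G_t$ for all large $t$.

**Lemma 2.** *The graph $G_\infty$ is chordal.*

**Proof.** Suppose $u^1,\dots,u^k$ is a chordless cycle with $k\ge4$. Choose $t$ so that nonconsecutive sites $u^j_t$ are disjoint. At level $t+1$ choose chambers $f^j\in u^j_{t+1}\cap u^{j+1}_{t+1}$, with indices modulo $k$. All edges of $h^j=h(f^{j-1},f^j)$ lie in $u^j_t$, and the symmetric difference of all the $h^j$ is empty.

Every edge of $h^2$ thus belongs to another $h^j$, and so lies in $u^1_t$ or in $u^3_t$. But $h^2$ contains a path from a point of $u^1_t$ to a point of $u^3_t$. This is impossible, since these two subgraphs are disjoint. ∎

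We next show that a little random deletion makes connectivity a local matter. Fix $0<\theta<1$. To *erase at level $t$* is to mark each site of $G_t$ as erased, independently with probability $\theta$. A site of a higher level, or a limit site, is erased if its projection to $G_t$ is erased.

**Lemma 3.** *For any limit sites $u,w$ there is a finite set $W(u,w)$ of limit sites, containing $u$ and $w$, with the following properties.*

(a) *The sites of any path from $u$ to $w$ in $G_\infty$ include those of a path from $u$ to $w$ in $W(u,w)$.*

(b) *Erase at level $t$. With probability tending to $1$ as $t\to\infty$, the following holds for all $\tau\ge t$ and all sets $Y$ of unerased sites of $G_\tau$. If $u_{\tau+1}$ and $w_{\tau+1}$ are joined by a path that projects into $Y$, then $u$ and $w$ are joined by a path in $W(u,w)$ that projects into $Y$.*

**Proof.** We begin with a standard sunflower argument. Every family $\mathcal Z$ of sets of bounded size has a finite family of finite sets, called *kernels*, such that

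- each member of $\mathcal Z$ contains a kernel;
- for each kernel $\kappa$ there is an infinite sequence $P_1,P_2,\dots$ in $\mathcal Z$, repetitions allowed, for which the sets $P_k-\kappa$ are pairwise disjoint.

An empty family needs no kernels. If $\mathcal Z$ contains $\emptyset$ or infinitely many disjoint members, use the single kernel $\emptyset$. Otherwise the union of a maximal disjoint subfamily is a finite set meeting every member. For each of its elements $z$, apply induction on the size bound to $\{P-\{z\}:z\in P\in\mathcal Z\}$, and add $z$ to the resulting kernels.

Now choose limit chambers $f$ in $u$ and $f'$ in $w$, and put $h_t=h(f_{t+1},f'_{t+1})$. Let $Z$ be the set of limit edges $e$ with $e_t\in h_t$ for all large $t$. By parity, every edge of $h_t$ is the projection of an edge of $h_{t+1}$. It is therefore the term $e_t$ of some $e\in Z$. Take kernels for $\{\sigma(e):e\in Z\}$, and let $W=W(u,w)$ consist of $u$, $w$ and all sites in the kernels. We claim:

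$(*)$ If $B\subseteq W$ contains $u$ and $w$ and meets every kernel, then $B$ contains a path from $u$ to $w$.

Indeed, $B$ meets $\sigma(e)$ for all $e\in Z$. By Lemma 1(b), its projection to every $G_t$ contains a path from $u_t$ to $w_t$. For large $t$ this projection is an isomorphism, which proves $(*)$.

(a) Let $R$ be the set of sites of the path. Lemma 1(a), applied at all large levels, shows that $R$ meets $\sigma(e)$ for each $e\in Z$. Given a kernel $\kappa$, the finite set $R$ misses some $P_k-\kappa$, so it meets $\kappa$. Apply $(*)$ to $R\cap W$.

(b) Fix a kernel $\kappa$ and an integer $k$, and write $P_l=\sigma(e^l)$ with $e^l\in Z$ for $l\le k$. For large $t$ we have $e^l_\tau\in h_\tau$ for all $\tau\ge t$, and the sets $P_l-\kappa$ have disjoint projections to $G_t$. With probability at least $1-(1-\theta^q)^k$, one of these sets is entirely erased.

Since $k$ is arbitrary, with probability tending to 1 this happens for every kernel. In that event Lemma 1(a) shows that each kernel has a site projecting into $Y$. Apply $(*)$ to the sites of $W$ that project into $Y$. ∎

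## 4. A random coloring

We use the Markov chain of Wang, Swendsen and Kotecký [18]. Let $H$ be a finite graph whose sites have types $0,\dots,q$, with adjacent sites of different types.

**The Kempe process on $H$**

*Initialization.* Choose a uniformly random injection of the types into the colors $1,\dots,K$. Give each site the color of its type.

*Step $\ell$, for $\ell=1,\dots,L$.* Choose a pair of colors $\{a,b\}$ uniformly. In each component of the subgraph induced by these two colors, exchange $a$ and $b$ with probability $\frac12$, independently.

The coloring stays proper, and each site has color 1 with probability $1/K$. A site is *simplicial* if its neighbors form a clique. Put $\xi=(1-2/K^2)^{L/2}$.

**Lemma 4.** *Let $u$ be simplicial, with neighborhood $Q$. Then the colors on $H-u$ follow the Kempe process on $H-u$. Let $\mu$ be the probability that $u$ ends with color $1$, given the chosen pairs and the history of $H-u$. Let $\mu^*=0$ if a site of $Q$ ends with color $1$, and $\mu^*=1/(K-|Q|)$ otherwise. Then $\mathbb E|\mu-\mu^*|\le\xi$.*

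**Proof.** Since $Q$ is a clique, $u$ never joins two components of a subgraph of $H-u$. This proves the first assertion.

Given the history, the current color of $u$ has a distribution $(\mu_a)$ on the $k=K-|Q|\ge2$ colors absent from $Q$. Put $D=\sum_a(\mu_a-1/k)^2$, so that $D\le1$. Suppose the pair $\{a,b\}$ is chosen.

If $a$ or $b$ occurs on $Q$, then $u$ undergoes the same exchange as $Q$, and $D$ is unchanged. Otherwise $u$ is a component by itself whenever it has color $a$ or $b$. Then $\mu_a$ and $\mu_b$ are replaced by their mean, and $D$ falls by $(\mu_a-\mu_b)^2/2$.

Since $\sum_{a<b}(\mu_a-\mu_b)^2=kD$, the expected fall is $kD/(K(K-1))\ge2D/K^2$. After $L$ steps $\mathbb ED\le\xi^2$, and $|\mu-\mu^*|\le\sqrt D$. ∎

**Lemma 5.** (a) *If $H$ is chordal and $S$ is a set of at most $K$ sites, then with probability at least $g-K\xi$ no site of $S$ ends with color $1$.*

(b) *Let $H$ consist of a clique $Q$ of size $q$ and $\Delta$ further sites, each with neighborhood $Q$. Let $\psi$ be the fraction of these $\Delta$ sites that end with color $1$. For $\zeta>0$, the probability that no site of $Q$ ends with color $1$ and $|d\psi-1|>\zeta$ is at most*

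$$2d\xi/\zeta+2\exp\bigl(-\Delta\zeta^2/(2d^2)\bigr).$$

**Proof.** (a) Let $F(S)$ be the probability in question. If $|S|\le q$, then $F(S)\ge1-q/K=d/K$.

Every nonempty finite chordal graph has a simplicial vertex [9]. Delete simplicial sites outside $S$ until some $u\in S$ is simplicial. By Lemma 4 this does not change the process on $S$. The site $u$ now has at most $q$ neighbors, so $\mu^*\le1/d$ and

$$F(S)\ge(1-1/d)\,F(S-\{u\})-\xi .$$

At most $d$ applications of this inequality reduce $S$ to size at most $q$.

(b) Given the pairs and the history of $Q$, the $\Delta$ sites evolve independently, and each ends with color 1 with the same probability $\mu$. Apply Lemma 4 and Markov's inequality to $|\mu-\mu^*|$, and Hoeffding's inequality to $|\psi-\mu|$, both with threshold $\zeta/(2d)$. ∎

We now transfer both properties to one finite graph of the tower.

**Theorem 2.** *Let $1\le q\le K-2$ and $0<\varepsilon<1$. There are $\Delta$, $\tau$ and a random pair $(I,\omega)$ taking finitely many values, where $I$ is an independent set of $G_\tau$ and $\omega$ maps the chambers of $\Gamma_\tau$ to $[0,1]$, such that:*

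(i) *$\Pr(I\cap S=\emptyset)\ge g-\varepsilon$ for every set $S$ of at most $K$ sites;*

(ii) *for every outcome and every panel $p$ with $\sigma(p)\cap I=\emptyset$,*

$$\sum_{f\text{ adjacent to }p}\omega(f)\bigl(d\,|\sigma(f)\cap I|-1\bigr)=0;$$

(iii) *$\mathbb E\,\omega(f)\ge1-\varepsilon$ for every chamber $f$.*

**Proof.** Put $\zeta=\varepsilon/5$ and $\delta=\zeta/(3K^2\Delta)$. Choose $\Delta$, then $L$, then $\theta>0$, so that

$$2\exp\bigl(-\Delta\zeta^2/(2d^2)\bigr)\le\delta,\qquad 2d\xi/\zeta\le\delta,\qquad K\xi\le\varepsilon/2,\qquad (q+\Delta)\theta\le\delta .$$

For each $t$ consider the following *tower process*. Erase at level $t$, and initialize the colors of the unerased sites of $G_t$ by their types, as in the Kempe process. For $\ell=1,\dots,L$, give each unerased site of $G_{t+\ell}$ the color of its projection, and perform one Kempe step on the unerased part of $G_{t+\ell}$.

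Let $I_t$ be the final set of sites of color 1. We extend colors and $I_t$ to higher levels, and to $G_\infty$, by taking preimages. The set $I_t$ is independent at each of these levels.

*Step 1: a fixed set of limit sites.* Let $S$ consist of at most $K$ limit sites, and put $F_t(S)=\Pr(I_t\cap S=\emptyset)$. We show that

$$\liminf_{t\to\infty}F_t(S)\ge g-\varepsilon/2 . \tag{4.1}$$

Define finite sets $H^0=S$ and $H^{k+1}=\bigcup_{u,w\in H^k}W(u,w)$. With probability tending to 1, the conclusion of Lemma 3(b) holds for all pairs in $H^L$. Fix such an erasure, and let $H$ be the subgraph of $G_\infty$ induced by the unerased sites of $H^L$.

Compare the tower process with the Kempe process on $H$. Suppose the pair $\{a,b\}$ is chosen at step $\ell$, and let $u,w\in H^{L-\ell}$ have colors in this pair. In both processes, $u$ and $w$ lie in the same component if and only if they are joined in $W(u,w)$ by a path with colors $a$ and $b$. Sufficiency is clear. Necessity is Lemma 3(b) for the tower process, and Lemma 3(a) for the process on $H$.

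Thus the division of the relevant sites of $H^{L-\ell}$ among components is the same function, in both processes, of the preceding colors on $H^{L-\ell+1}$. By induction, the colors on $H^{L-\ell}$ after step $\ell$ have the same distribution in both. Since $H$ is chordal by Lemma 2, Lemma 5(a) gives (4.1).

*Step 2: all sets at once.* The space $X$ of $K$-tuples of limit sites is compact and metrizable in the product topology. Each $F_t$ depends on only one finite level, and so is continuous on $X$. We claim that some finite convex combination of the $F_t$ exceeds $g-\varepsilon$ everywhere.

If not, their convex hull is disjoint from the open convex set $\{F\in C(X):F>g-\varepsilon\}$. Separate the two sets by a nonzero continuous linear functional. It is bounded below on the second set, so it is positive, and after scaling it is a probability measure $\nu$. Then $\int F_t\,d\nu\le g-\varepsilon$ for every $t$. This contradicts (4.1) and Fatou's lemma.

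Choose $t$ at random with the weights of this combination. Let $I=I_t$, viewed at a fixed level $\tau$ that is at least $t+L$ for every $t$ used. Then (i) holds.

*Step 3: balance at a panel.* Call a panel or a chamber *empty* if none of its sites is in $I$. For an empty panel $p$, let $\psi(p)$ be the fraction of its adjacent chambers that are not empty. Call $p$ *bad* if it is empty and $|d\psi(p)-1|>\zeta$.

Fix a panel $p$, and condition on $t$. Let $f^1,\dots,f^\Delta$ be the adjacent chambers, and write $\sigma(f^k)=\sigma(p)\cup\{u^k\}$. With probability at least $1-\delta$, none of these sites is erased. Suppose so, and consider their projections during a step with pair $\{a,b\}$.

If $a$ or $b$ occurs on $\sigma(p)$, then all of these sites that have color $a$ or $b$ lie in one component. Suppose neither color occurs there. For $k\ne l$, the set $h(f^k,f^l)$ consists of two edges at the projection of $p$. By Lemma 1(a), $u^k$ and $u^l$ cannot lie in the same component.

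The colors of these sites therefore follow the process of Lemma 5(b). It follows that $p$ is bad with probability at most $3\delta=\zeta/(K^2\Delta)$.

*Step 4: the weights.* For an empty chamber $f$, put $\omega(f)=0$ if $f$ is adjacent to a bad panel, and $\omega(f)=1-2\zeta$ otherwise. A nonempty chamber $f$ has exactly one site in $I$, and so is adjacent to exactly one empty panel $p$. Put $\omega(f)=0$ if $p$ is bad, and otherwise

$$\omega(f)=\frac1{(d-1)\,\psi(p)\,\Delta}\sum_{f'\text{ empty, adjacent to }p}\omega(f').$$

This gives (ii). The last expression is at most

$$\frac{(1-2\zeta)(d-1+\zeta)}{(d-1)(1-\zeta)}\le1 .$$

At most $K^2\Delta$ panels lie within distance 3 of a given chamber $f$. With probability at least $1-\zeta$ none of them is bad, and then

$$\omega(f)\ge\frac{(1-2\zeta)(d-1-\zeta)}{(d-1)(1+\zeta)}\ge1-4\zeta .$$

Hence $\mathbb E\,\omega(f)\ge1-5\zeta$, which is (iii). ∎

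## 5. The worst instances

Apply Theorem 2 with a parameter $\varepsilon'$. Assign to each facility $j\in N$ a site $u(j)$ of $G_\tau$, so that every site receives at least $R=\lfloor n/|G_\tau|\rfloor$ facilities. The use of interchangeable variables to enlarge a tree goes back to [11].

Introduce one client $i$ for each value $(I_i,\omega_i)$ of the random pair, and let $P_i$ be its probability. Put $c_{ij}=P_i$ if $u(j)\in I_i$, and $c_{ij}=0$ otherwise. By Theorem 2(i),

$$V\le1-g+\varepsilon'. \tag{5.1}$$

For a node $(S,M)$, let $\mathcal F$ be the set of chambers $f$ with $u(S)\subseteq\sigma(f)$. A site is *live* if it belongs to $\sigma(f)-u(S)$ for some $f\in\mathcal F$. The node is *admissible* if

- $|S|\le s$, and the facilities of $S$ have distinct sites;
- $\mathcal F$ is not empty;
- every live site has at least $2K^2$ free facilities.

**Lemma 6.** *Every admissible node has $V^r(S,M)\ge1-\varepsilon'$.*

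**Proof.** Put $r'=q-|S|\ge r$ and $K'=K-|S|$, so that $K'-r'=d$. We construct a solution of level $r'$. Its restriction is a solution of level $r$.

Let $n_u$ be the number of free facilities at site $u$. Consider $f\in\mathcal F$ and $A\subseteq M$ with $|A|\le r'+1$. If the facilities of $A$ have distinct sites, all in $\sigma(f)-u(S)$, put

$$\Lambda_f(y_A)=\prod_{k=0}^{|A|-1}\frac{K'-k}{r'+1-k}\ \prod_{j\in A}\frac1{n_{u(j)}}.$$

Otherwise put $\Lambda_f(y_A)=0$. For $|A|\le r'$, direct summation gives

$$\sum_{j\in M-A}\Lambda_f(y_Ay_j)=(K'-|A|)\,\Lambda_f(y_A). \tag{5.2}$$

Each term on the left is at most $\Lambda_f(y_A)/(2K)$. So for disjoint $A,B\subseteq M$ with $|A|+|B|\le r'+1$,

$$\Lambda_f\Bigl(y_A\prod_{j\in B}(1-y_j)\Bigr)\ge\Bigl(2-\bigl(1+\tfrac1{2K}\bigr)^K\Bigr)\Lambda_f(y_A)\ge0. \tag{5.3}$$

Let $f$ be uniform in $\mathcal F$, and define

$$\Lambda(y_A)=\mathbb E_f\,\Lambda_f(y_A),\qquad \Lambda(x_{ij}y_A)=\mathbb E_f\,\alpha_{ij}(f)\Lambda_f(y_jy_A),$$

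where

$$\alpha_{ij}(f)=\omega_i(f)\,\mathbf 1[u(j)\in I_i]+\frac{1-\omega_i(f)}K\in[0,1].$$

Then (5.3) implies (2.1), and (5.2) implies (2.3) and (2.4).

To verify (2.2), fix $i$ and put $z=\sum_{j:\,u(j)\in I_i}y_j-1$. By (5.2),

$$\Lambda\Bigl(\bigl(\textstyle\sum_jx_{ij}-1\bigr)y_A\Bigr)=b(A):=\mathbb E_f\,\omega_i(f)\Lambda_f(zy_A).$$

For $|A|<r'$, (5.2) also gives $\sum_{j\in M-A}b(A\cup\{j\})=(K'-|A|)\,b(A)$. It is therefore enough to show that $b(A)=0$ when $|A|=r'$.

Put $Q=u(S\cup A)$. We may assume $|Q|=q$, since otherwise every term vanishes. Only the chambers with $Q\subset\sigma(f)$ contribute to $b(A)$. For these, $\Lambda_f(y_A)$ has a common value $\beta$, and

$$\Lambda_f(zy_A)=\beta\bigl(|Q\cap I_i|+d\,|(\sigma(f)-Q)\cap I_i|-1\bigr).$$

If $Q$ meets $I_i$, this is zero because $I_i$ is independent. If not, group the chambers by their panel of the type missing from $Q$. Each group consists of all chambers adjacent to a panel $p$ with $\sigma(p)=Q$, and it contributes zero by Theorem 2(ii). This proves (2.2).

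Finally, $b(\emptyset)=0$ gives $\sum_{j:\,u(j)\in I_i}\Lambda(x_{ij})\ge\mathbb E_f\,\omega_i(f)$. By Theorem 2(iii), the value of $\Lambda$ is at least $\sum_iP_i\,\mathbb E_f\,\omega_i(f)\ge1-\varepsilon'$. ∎

**Proof of Theorem 1(b).** Choose $\varepsilon'$ so that $(1-g+\varepsilon')/(1-\varepsilon')\le1-g+\varepsilon$. Let $n$ be so large that $R\ge4K^2$, and put $k=\lfloor R/(2K)\rfloor$. By (5.1), it suffices to show that a tree with $U^r(\mathcal T)<1-\varepsilon'$ has at least $k^{s+1}$ nodes. By Lemma 6, no leaf of such a tree is admissible.

For each vector $(k_0,\dots,k_s)\in\{1,\dots,k\}^{s+1}$, descend from the root in phases $0,\dots,s$. At a split on a facility whose site is not live, take $y_j=0$. In phase $l$, take $y_j=0$ at the first $k_l-1$ splits on facilities with live sites. At the next such split take $y_j=1$, and end the phase.

The set of live sites never grows. A site that is still live has therefore lost at most $(s+1)k\le R/2$ free facilities. Hence every node met before the end of phase $s$ is admissible, and the descent can be completed. Its last node determines its path, and so determines the vector. The tree thus has at least $k^{s+1}$ nodes. ∎

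## 6. Benders cuts

A Benders cut for (1.1) is an inequality $\eta\le B_\lambda(y)$, with $B_\lambda$ as in (2.5). The *master problem* maximizes $\eta$ subject to a given family of cuts, $\sum_jy_j=K$ and $y\in\{0,1\}^n$.

The initialization of [15] consists of the $O(n^q)$ cuts

$$\eta\le v(S)+\sum_j\rho_j(S)y_j,$$

where $S$ ranges over the sets of sizes $q,\dots,K-1$ met in computing $V^{G(q)}$. For location problems these cuts are better than the general guarantee indicates. To obtain the improvement it suffices to evaluate the solution of the master problem. Define $g'$ by

$$\frac1{g'}=\frac1g+\frac{q(q+1)}{d(d-1)}.$$

**Theorem 3.** *Let $1\le q\le K-2$. If the initial master problem has value $\eta$ and optimal set $T$, then*

$$\max\{V^{G(q)},v(T)\}\ge(1-g')\,\eta .$$

**Proof.** Let $\varphi(k)$ be the mean of $v$ over the $k$-subsets of $T$. Put $\rho=\varphi(q+1)-\varphi(q)$, and let $\kappa_k=2\varphi(k+1)-\varphi(k)-\varphi(k+2)$ for $0\le k\le K-2$.

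Consider one client with profits 0 and 1, and order $T$ at random. Its contribution to $\kappa_k$ is the probability that the first $k$ facilities have profit 0 and the last two have profit 1. This is nonincreasing in $k$, an instance of the second-order supermodularity studied in [12]. Since $v$ is a nonnegative combination of the value functions of such clients, $\kappa_k$ is nonincreasing. Therefore

$$\varphi(q)-q\rho=\sum_{k<q}(k+1)\kappa_k\ge\binom{q+1}2\kappa_q,$$

$$\varphi(q)+d\rho-v(T)=\sum_{k=q}^{K-2}(K-1-k)\kappa_k\le\binom d2\kappa_q .$$

Averaging the cuts for the $q$-subsets of $T$ gives $\eta\le\varphi(q)+d\rho$. It follows that

$$\frac{q(q+1)}{d(d-1)}\bigl(\eta-v(T)\bigr)\le\varphi(q)-q\rho\le\eta-\frac Kd\bigl(\eta-\varphi(q)\bigr). \tag{6.1}$$

Let $Q$ be a $q$-subset of $T$. Each set $S$ in the greedy chain from $Q$ has $|T-S|\le d$, so its cut gives $\eta\le v(S)+d\max_j\rho_j(S)$. As in Section 2, $\eta-V^{G(q)}\le\gamma(\eta-v(Q))$. Averaging over $Q$, we obtain

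$$\frac1g\bigl(\eta-V^{G(q)}\bigr)\le\frac Kd\bigl(\eta-\varphi(q)\bigr).$$

Adding this to (6.1) proves the theorem. ∎

The familiar instance with independent coverage limits any further improvement.

**Theorem 4.** *Fix $K$ and $1\le q\le K-2$. There is a sequence of instances with $n\to\infty$ facilities in which any master problem with $o(n^{q+1})$ Benders cuts has a value $\eta$ satisfying*

$$\frac V\eta\le1-\max\Bigl\{\Bigl(1-\frac1d\Bigr)^K,\ \frac{d(d-1)}{9K^2}\Bigr\}+o(1).$$

**Proof.** Let $0<p\le1/d$. For each $I\subseteq N$, introduce a client with profit $p^{|I|}(1-p)^{n-|I|}$ on $I$ and zero elsewhere. Then $V=1-(1-p)^K$.

For every $K$-set, some cut has right side at most $\eta$. Hence a single cut $B_\lambda$ is at most $\eta$ on a family $\mathcal A$ of $K$-sets with $|\mathcal A|/n^{K-q-1}\to\infty$.

We pass to a spread subfamily, as in [3]. Fix $R>1$, and choose an inclusion-maximal set $C$ that is contained in at least $R^{-|C|}|\mathcal A|$ members of $\mathcal A$. At most $n^{K-|C|}$ members contain $C$, so $k=|C|\le q$ for large $n$.

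Let $y$ be the mean characteristic vector of the members containing $C$. Then $B_\lambda(y)\le\eta$ and $y_j=1$ on $C$. By maximality, $y_j\le1/R$ elsewhere. For a random client $I$, the sum $\sum_{j\in I-C}y_j$ has mean $(K-k)p$ and variance at most $K/R$. By (2.5),

$$\eta\ge\mathbb E\min\Bigl\{1,\sum_{j\in I}y_j\Bigr\}\ge1-(1-p)^k\bigl(1-(K-k)p\bigr)^+-\sqrt{K/R}.$$

The right side is nonincreasing in $k$, and $R$ is arbitrary. Thus $\eta\ge\beta-o(1)$, where $\beta=1-(1-p)^q(1-dp)\le1$. Consequently $V/\eta\le1-(\beta-V)+o(1)$.

For $p=1/d$ we have $\beta-V=(1-1/d)^K$. For $p=1/K$ we have

$$\beta-V=(1-p)^q\bigl((1-p)^d-1+dp\bigr)\ge\frac1e\Bigl(\binom d2p^2-\binom d3p^3\Bigr)\ge\frac{d(d-1)}{9K^2}.$$

Choose the value of $p$ that gives the larger gap. ∎

Since $\gamma\le\frac12$, we have $d(d-1)/g'\ge Kd+q^2\ge\frac34K^2$. This gives:

**Corollary 3.** *For fixed $K$ and $1\le q\le K-2$, the best worst-case relative gap obtainable with $O(n^q)$ Benders cuts is strictly less than $g$, and lies between*

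$$\frac19\cdot\frac{d(d-1)}{K^2}\qquad\text{and}\qquad\frac43\cdot\frac{d(d-1)}{K^2}.$$

For example, let $K=3$ and $q=1$. The best guarantee from $O(n)$ nodes, or from one level of lifting, is exactly $5/6$. The best guarantee from $O(n)$ cuts lies between $6/7$ and $7/8$.

## 7. Conclusion

The two algorithms of [15] have the same guarantee for general submodular functions, but they differ on location problems. The guarantee for branching on single location variables is already optimal, and a level of lifting in these variables is worth exactly one factor of $n$ in the size of the tree. The guarantee for constraint generation can be improved, and the order of its relative gap is squared.

Theorem 1 does not cover branching on general disjunctions, products of several variables $x_{ij}$, or semidefinite constraints. It would also be useful to have explicit instances of moderate size, and to close the interval between Theorems 3 and 4.
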